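\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\goods}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\WEF}{\mathsf{WEF}}
\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\WGF}{\mathsf{WGF}}
\newcommand{\MWN}{\mathsf{MWN}}
\newcommand{\WSD}{\mathsf{WSD}}
\newcommand{\DSE}{\textsc{DSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Best of Both Worlds with Entitlements:\\ Approximate Efficiency and Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoefer, Schmalhofer and Varricchio showed that additive goods can be divided among $n$ agents with entitlements by a lottery that is ex-ante weighted envy-free ($\WEF$), ex-post weighted envy-free up to one transfer ($\WEF(1,1)$), and ex-post weighted proportional up to one item ($\WPROP1$). Their lottery can be so wasteful that all agents could be made almost $n$ times better off. We strengthen their theorem in two directions.

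For goods, we keep these three guarantees and add ex-ante efficiency: the lottery is within a factor $\rho$ of weighted group fairness and of the maximum weighted Nash welfare. For entitlements summing to one, we obtain $\rho=2+\ln(1/w_{\min})$ in strongly polynomial time, and we prove existence for $\rho=3+\ln(w_{\max}/w_{\min})$. For group fairness, both bounds are optimal up to a doubly logarithmic factor. The stochastic-dominance form of ex-ante envy-freeness must be given up to obtain any factor below $n$.

For additive valuations of arbitrary sign, we compute a lottery with the three fairness guarantees in strongly polynomial time. It is ex-post $\EF1$ when entitlements are equal. The previous results for this setting were existential and, for unequal entitlements, did not include $\WPROP1$.
\end{abstract}

\section{Introduction}

When indivisible items are divided among agents, exact envy-freeness is usually out of reach. A \emph{Best of Both Worlds} (BoBW) result provides a lottery that is exactly fair in expectation (ex-ante) and nearly fair in each of its outcomes (ex-post). We study such lotteries for $n$ agents with additive valuations and \emph{entitlements} $w_1\ge\dots\ge w_n>0$ that sum to one.

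The main theorem of Hoefer, Schmalhofer and Varricchio~\cite{HSV} gives, for goods, a lottery that is ex-ante $\WEF$ and ex-post $\WEF(1,1)+\WPROP1$. It is computed in strongly polynomial time, and it is even envy-free with respect to weighted stochastic dominance ($\WSD$-$\EF$). The ex-post envy guarantee is best possible within the family $\WEF(x,y)$.

The theorem has two limitations. The first is efficiency: the lottery can be Pareto dominated by a factor arbitrarily close to $n$. A second lottery in~\cite{HSV} maximizes the weighted Nash welfare and is weighted group fair ($\WGF$), but it violates $\WEF(1,1)$. Indeed, exact $\WGF$ is shown there to be incompatible with $\WEF(1,1)$. This leaves open how much efficiency the main theorem really has to sacrifice. The second limitation is that all items must be goods. We address both.

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:main}) is a lottery for additive goods that is ex-ante $\WEF$, ex-post $\WEF(1,1)+\WPROP1$, and ex-ante within a factor $\rho$ of both $\WGF$ and the maximum weighted Nash welfare. We assume only that every agent values some good. The factor
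\[
\rho=2+\ln(1/w_n)
\]
is attained in strongly polynomial time. Without a bound on the running time, we attain
\[
\rho\le \min\{3+\ln(w_1/w_n),\ 2d+1\},
\]
where $d$ is the number of distinct entitlements. For equal entitlements, the loss thus falls from $n$ to $3$, and to $2+\ln n$ in strongly polynomial time.

The construction rests on one observation. Once an agent has received one unit of goods that she likes at least as much as everything that remains, this unit pays for her loss in the later rounding. From then on, her goods may be assigned by a market.

The growth of $\rho$ with the spread of the entitlements is unavoidable. For group fairness we prove the lower bounds $\Omega(d)$ and $\Omega(\log R/\log\log R)$, where $R$ is either $1/w_n$ or $w_1/w_n$ (Theorem~\ref{thm:lower}). For Nash welfare the lower bound is $\Omega(\log R/(\log\log R)^2)$. Our lottery need not be $\WSD$-$\EF$, and this is unavoidable as well, since $\WSD$-$\EF$ rules out every factor below $n$ (Proposition~\ref{prop:sd}).

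Our second result (Theorem~\ref{thm:mixed}) concerns \emph{mixed manna}, where item values have arbitrary signs. We compute in strongly polynomial time a lottery that is ex-ante $\WEF$ and ex-post $\WEF(1,1)+\WPROP1$. It is ex-post $\EF1$ between any two agents of equal entitlement. On goods it is also $\WSD$-$\EF$, so the main theorem of~\cite{HSV} is a special case.

\subsection{Related Work}

For equal entitlements, Aziz, Freeman, Shah and Vaish~\cite{AFSV} combined ex-ante $\EF$ with ex-post $\EF1$, building on the probabilistic serial rule~\cite{BM}. Entitlements were treated in~\cite{HSV} and by Aziz, Ganguly and Micha~\cite{AGM}. Each of these two papers gives one lottery that is ex-post $\WEF(1,1)$ and a different one that is efficient. Wu, Zhang and Zhou~\cite{WZZ} obtain ex-ante $\WEF$ and ex-post $\WEF(1,1)$ for chores. The family $\WEF(x,y)$ is due to Chakraborty, Segal-Halevi and Suksompong~\cite{CSS}, and group fairness was studied by Conitzer et al.~\cite{CFSV}.

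Garg, Tao and V\'egh~\cite{GTV} proved that probabilistic serial approximates the Nash welfare within $1+\ln n$ in the assignment problem. Our logarithmic estimate for eating is of the same kind. We also use the pseudo-markets of Hylland and Zeckhauser~\cite{HZ}. Treating each agent's first good separately is a familiar idea in algorithms for Nash welfare, see for example~\cite{GHV}. Our rounding follows~\cite{AFSV,HSV} in using the decomposition theorem of Budish et al.~\cite{BCKM}.

For mixed manna, Aziz et al.~\cite{ABL} proved that ex-ante $\EF$ and ex-post $\EF1$ are compatible under equal entitlements, by a minimax argument. Panchapakesan and Vaish~\cite{PV} gave another existence proof. Closest to our second result is the work of Lin, Liu, Tao and Zhou~\cite{LLTZ}. They use a maximum-entropy argument to prove that an ex-ante $\WEF$ and ex-post $\WEF(1,1)$ lottery exists for arbitrary entitlements. We add $\WPROP1$ and a strongly polynomial algorithm. The preliminary bundling of items comes from~\cite{ALMS,ABL,LLTZ}. Our new step is to round goods and chores together, with opposite signs.

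\section{Preliminaries}

There is a set $\agents=\{1,\dots,n\}$ of agents and a set $\goods$ of $m\ge1$ items. Agent $i$ has an additive valuation $v_i$ and an entitlement $w_i$, where $w_1\ge\dots\ge w_n>0$ and $\sum_iw_i=1$. We write $w_S=\sum_{i\in S}w_i$. The items are \emph{goods} if all values $v_i(g)$ are nonnegative.

An allocation $(A_1,\dots,A_n)$ is a partition of $\goods$, with empty bundles allowed. A fractional allocation is a nonnegative matrix $X=(x_{ig})$ whose columns sum to one. Its rows are denoted by $X_j$, and $v_i(X_j)=\sum_gv_i(g)x_{jg}$.

\subsection{Weighted Fairness Notions}

A fractional allocation is $\WEF$ if $v_i(X_i)/w_i\ge v_i(X_j)/w_j$ for all $i,j$. This implies $v_i(X_i)\ge w_iv_i(\goods)$. For goods, it is $\WSD$-$\EF$ if for all $i,j$ and all $\lambda\ge0$,
\[
\frac1{w_i}\sum_{g:\,v_i(g)\ge\lambda}x_{ig}\ \ge\ \frac1{w_j}\sum_{g:\,v_i(g)\ge\lambda}x_{jg}.
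\]

We state the ex-post notions in a form that covers values of both signs. Given an allocation, let
\begin{align*}
\theta_{ij}&=\max\big(\{0\}\cup\{v_i(g):g\in A_j\}\cup\{-v_i(g):g\in A_i\}\big),\\
\theta_{i}&=\max\big(\{0\}\cup\{v_i(g):g\notin A_i\}\cup\{-v_i(g):g\in A_i\}\big).
\end{align*}

\begin{definition}[$\WEF(1,1)$, $\WPROP1$ and $\EF1$]
An allocation is $\WEF(1,1)$ if for all $i\ne j$,
\[
\frac{v_i(A_j)}{w_j}-\frac{v_i(A_i)}{w_i}\le\theta_{ij}\Big(\frac1{w_i}+\frac1{w_j}\Big).
\]
It is $\WPROP1$ if $v_i(A_i)+\theta_i\ge w_iv_i(\goods)$ for all $i$. Agent $i$ is $\EF1$ towards $j$ if $v_i(A_j)-v_i(A_i)\le\theta_{ij}$.
\end{definition}

Thus $\WEF(1,1)$ says that any weighted envy of $i$ towards $j$ disappears when one item is moved between their bundles. It is called WEF1T in~\cite{LLTZ}.

\begin{definition}[$\rho$-$\WGF$ and $\rho$-$\MWN$]
Let $\rho\ge1$, and let $X$ be a fractional allocation of goods. It is $\rho$-$\WGF$ if there are no nonempty sets $S,T\subseteq\agents$ and division $(X'_i)_{i\in S}$ of $\sum_{j\in T}X_j$ such that
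\[
w_S\,v_i(X'_i)\ge\rho\,w_T\,v_i(X_i)\qquad\text{for all }i\in S,
\]
with at least one strict inequality. It is $\rho$-$\MWN$ if $\prod_iv_i(X'_i)^{w_i}\le\rho\prod_iv_i(X_i)^{w_i}$ for every fractional allocation $X'$.
\end{definition}

For $\rho=1$ these are weighted group fairness and maximum weighted Nash welfare as in~\cite{HSV}. If all utilities are positive, either property implies that no fractional allocation multiplies every utility by more than $\rho$.

\subsection{Random Allocations}

A lottery has a property \emph{ex-ante} if its matrix of marginal probabilities has it, and \emph{ex-post} if every allocation in its support has it. We use the following decomposition theorem; see also~\cite{AFSV,HSV} for its running time. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{theorem}[Budish et al.~\cite{BCKM}]\label{thm:bckm}
Let $Z$ be a matrix with entries in $[0,1]$, and let $\mathcal H_1,\mathcal H_2$ be laminar families of sets of its cells. One can compute in strongly polynomial time a distribution over $0/1$ matrices $Y$ with $\E[Y]=Z$ such that, for every $S\in\mathcal H_1\cup\mathcal H_2$, the sum of $Y$ over $S$ is always the floor or the ceiling of the sum of $Z$ over $S$.
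\end{theorem}

We apply it in the following situation. There is a set of \emph{objects}, each with a sign $\pm1$, and an ordered list of \emph{pieces}. Each piece $c$ belongs to one object and inherits its sign $\varepsilon_c$. An \emph{assignment} $z$ gives each agent $j$ an amount $z_j(c)\ge0$ of each piece, so that the amounts of each object sum to one. For a set $P$ of pieces, let $z_j(P)=\sum_{c\in P}\varepsilon_cz_j(c)$.

\begin{lemma}\label{lem:round}
Given an assignment $z$, one can compute in strongly polynomial time a distribution over $0/1$ assignments $y$ with $\E[y]=z$ such that, for every agent $j$ and every prefix $P$ of the list,
\[
\lfloor z_j(P)\rfloor\le y_j(P)\le\lceil z_j(P)\rceil .
\]
In particular, $y_j(c)=0$ whenever $z_j(c)=0$.
\end{lemma}
\begin{proof}
Form the matrix $(z_j(c))$, and replace $z_j(c)$ by $1-z_j(c)$ in the columns of negative pieces. Let $\mathcal H_1$ contain, for each object, the set of all cells in its columns. Let $\mathcal H_2$ contain all prefixes of all rows. Both families are laminar. The sums over sets in $\mathcal H_1$ are integers, so Theorem~\ref{thm:bckm} preserves them. The sum over the prefix $P$ of row $j$ is $z_j(P)$ plus the number of negative pieces in $P$. Apply the theorem and undo the replacement.
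\end{proof}

\section{Additive Goods with Entitlements}

In this section all items are goods, and $v_i(\goods)>0$ for every agent $i$. We first construct the lottery and then show that its efficiency is close to best possible.

\subsection{Ex-ante $\WEF$ + $\rho$-$\WGF$ + $\rho$-$\MWN$, Ex-post $\WEF(1,1)$ + $\WPROP1$}

\begin{theorem}\label{thm:main}
Consider additive goods and arbitrary entitlements, where every agent values some good. For each of the following values of $\rho$, there is a lottery that is ex-ante $\WEF$, $\rho$-$\WGF$ and $\rho$-$\MWN$, and ex-post $\WEF(1,1)$ and $\WPROP1$.
\begin{enumerate}[label=(\alph*)]
\item $\rho=2+\ln\min\{m,1/w_n\}$. This lottery can be computed in strongly polynomial time.
\item $\rho=3+\sum_{i=1}^{n-1}\min\{2,\ln(w_i/w_{i+1})\}$. This value is at most $3+\ln(w_1/w_n)$, and at most $2d+1$ if there are $d$ distinct entitlements.
\end{enumerate}
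\end{theorem}

We build the fractional allocation in stages. Let $\sigma_g$ be the supply of good $g$ that is left when a stage begins, and call $g$ \emph{available} if $\sigma_g>0$.

\begin{definition}[Stage]
A \emph{stage} consists of amounts $z_{ig}\ge0$ of the available goods with $\sum_iz_{ig}\le\sigma_g$, prices $p_g\ge0$, and numbers $\mu_i,\alpha_i\ge0$, such that:
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item every good with $p_g>0$ is used up;
\item $v_i(g)\le\mu_i+\alpha_ip_g$ for all $i$ and all available $g$, with equality if $z_{ig}>0$;
\item $\sum_gp_gz_{ig}\le w_i$ for all $i$, with equality if $\alpha_i>0$.
\end{enumerate}
The stage is \emph{timed}, with \emph{length} $\Delta>0$, if $\sum_gz_{ig}=w_i\Delta$ for all $i$. It is \emph{closing} if it uses up all goods and $\mu_i=0$ for all $i$.
\end{definition}

In both kinds of stage, (S2) and (S3) give, for all $i,j$,
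\begin{equation}\label{eq:stage}
\frac{v_i(z_j)}{w_j}\ \le\ \frac1{w_j}\sum_g(\mu_i+\alpha_ip_g)z_{jg}\ \le\ \mu_i\Delta+\alpha_i\ =\ \frac{v_i(z_i)}{w_i},
\end{equation}
where $\mu_i\Delta$ is read as $0$ in a closing stage.

The simplest timed stage is an \emph{eating step}. Each agent $i$ takes the amount $w_i\Delta$ of her favorite available good, where $\Delta$ is small enough for the supply to suffice. Here $p=0$, $\alpha_i=0$, and $\mu_i$ is the value of that good. The algorithm \textsc{DifferentSpeedsEating} (\DSE) of~\cite{HSV} consists of such steps only. The next lemma provides two other stages. They are a Fisher market equilibrium and a pseudo-market equilibrium in the sense of~\cite{HZ}.

\begin{lemma}\label{lem:stages}
A closing stage always exists and can be computed in strongly polynomial time. A timed stage of length $\Delta$ exists whenever $0<\Delta\le\sum_g\sigma_g$.
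\end{lemma}
\begin{proof}
For the closing stage, give the goods that nobody values to agent $1$ at price zero. Set $\alpha_i=0$ for agents who value no available good. The other agents and goods form a linear Fisher market with budgets $w_i$ and supplies $\sigma_g$. By~\cite{Orlin}, one can compute in strongly polynomial time positive prices and an allocation of the entire supply in which each agent spends her whole budget on goods maximizing $v_i(g)/p_g$. Let $\alpha_i$ be this maximum. Then (S1)--(S3) hold with $\mu_i=0$.

For the timed stage, we give the standard fixed-point argument. Choose $M$ with $M\sigma_g>1$ for all available $g$. For a price vector $p$ with entries in $[0,M]$, let $D_i(p)$ be the set of optimal solutions of
\[
\max\Big\{v_i(z_i):\ z_i\ge0,\ \sum_gz_{ig}\le w_i\Delta,\ \sum_gp_gz_{ig}\le w_i\Big\}.
\]
The feasible set is compact and depends continuously on $p$, because $z_i=0$ satisfies the budget constraint strictly. Hence $D_i$ is upper hemicontinuous, with nonempty compact convex values. By Kakutani's theorem, there are $z$ and $p$ such that $z_i\in D_i(p)$ for all $i$, and $p$ maximizes $\sum_gp_g(\sum_iz_{ig}-\sigma_g)$ over the box. A good with excess demand would have price $M$, and more than $1=\sum_iw_i$ would be spent on it. So there is no excess demand. Goods with excess supply have price zero, which is (S1).

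Let $\mu_i,\alpha_i$ be optimal dual variables for the two constraints of agent $i$. Dual feasibility and complementary slackness give (S2) and (S3). If $\sum_gz_{ig}<w_i\Delta$, then $\mu_i=0$, so every good with excess supply satisfies $v_i(g)=0=\mu_i+\alpha_ip_g$. Since $\sum_g\sigma_g\ge\Delta$, the excess supply suffices to fill all such bundles up to $w_i\Delta$. Doing so preserves (S1)--(S3).
\end{proof}

\paragraph{Schedules.} Let $\tau_i=\min\{m,1/w_i\}$, so that $1\le\tau_1\le\dots\le\tau_n$. A \emph{schedule} starts with one unit of each good. It runs timed stages $1,\dots,q$ of lengths $\Delta_1,\dots,\Delta_q$, followed by a closing stage, which may be empty. Stage $s\le q$ ends at \emph{time} $t_s=\Delta_1+\dots+\Delta_s$, when a total supply of $m-t_s$ is left. We require that
\[
\{\tau_1,\dots,\tau_n\}\subseteq\{t_1,\dots,t_q\}\qquad\text{and}\qquad t_q=\tau_n .
\]
We mark the data of stage $s$ with a superscript $s$. The schedule produces the fractional allocation $X=\sum_{s=1}^{q+1}z^s$.

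\paragraph{The Lottery of a Schedule.} The objects are the goods, all with positive sign. Good $g$ has a piece $(s,g)$ for each stage $s$ in which it is available, and $z_j(s,g)=z^s_{jg}$. List the pieces by increasing stage, and within a stage by non-increasing price. Lemma~\ref{lem:round} then gives a lottery with marginals $X$.

\begin{example}
Two equally entitled agents value $g_1,\dots,g_6$ at $(9,9,8,8,1,1)$ and $(9,9,4,4,4,4)$. With ties broken by index, \DSE\ splits every good equally and gives utilities $18$ and $17$. A schedule can eat $g_1$ and $g_2$ until time $\tau_1=\tau_2=2$ and then close with all prices equal to $1/4$. Agent $1$ buys $g_3,g_4$ and agent $2$ buys $g_5,g_6$. The utilities are now $25$ and $17$. In every outcome, each agent receives her two purchases and one of $g_1,g_2$.
\end{example}

We begin with the ex-ante properties.

\begin{proposition}\label{prop:exante}
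Consider a schedule in which $k$ timed stages are not eating steps. Its fractional allocation $X$ is $\WEF$, $\rho$-$\WGF$ and $\rho$-$\MWN$ for $\rho=1+k+\sum_{s=1}^q\Delta_s/t_s$.
\end{proposition}
\begin{proof}
Summing \eqref{eq:stage} over the stages gives $\WEF$. In particular, $u_i:=v_i(X_i)>0$. Define
\[
\pi_g=\max_i\frac{w_iv_i(g)}{u_i},
\]
and extend $\pi$ linearly to fractional bundles. We claim that
\begin{equation}\label{eq:price}
\pi(X_j)\le\rho\,w_j\qquad\text{for every agent }j.
\end{equation}

In a timed stage $s$, agent $i$ takes a positive amount of some good $g$. This good was not used up in any earlier stage $r$, so $p^r_g=0$ and $\mu_i^s\le v_i(g)\le\mu_i^r$. By the equality in \eqref{eq:stage},
\[
\frac{u_i}{w_i}\ \ge\ \sum_{r\le s}(\mu_i^r\Delta_r+\alpha_i^r)\ \ge\ \mu_i^st_s+\alpha_i^s .
\]
Together with (S2), this shows that $\pi_g\le1/t_s+p_g^s$ for every good available in stage $s$. By (S3), we get $\pi(z_j^s)\le w_j(\Delta_s/t_s+1)$, and the term $1$ is absent in an eating step. In the closing stage, $u_i/w_i\ge\alpha_i^{q+1}$ and $\mu_i^{q+1}=0$. Hence $\pi_g\le p_g^{q+1}$ for every available good, and $\pi(z_j^{q+1})\le w_j$. Summing over the stages proves \eqref{eq:price}.

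Every fractional bundle $X_i'$ satisfies $\pi(X'_i)\ge w_iv_i(X'_i)/u_i$. If $S,T,X'$ violated $\rho$-$\WGF$, we would have
\[
\sum_{j\in T}\pi(X_j)=\sum_{i\in S}\pi(X'_i)>\sum_{i\in S}w_i\,\frac{\rho\,w_T}{w_S}=\rho\,w_T,
\]
contrary to \eqref{eq:price}. Finally, for every fractional allocation $X'$, the weighted AM--GM inequality gives
\[
\prod_i\Big(\frac{v_i(X'_i)}{u_i}\Big)^{w_i}\le\sum_i\frac{w_iv_i(X'_i)}{u_i}\le\sum_g\pi_g=\sum_j\pi(X_j)\le\rho .\qedhere
\]
\end{proof}

We turn to the ex-post properties. The proof shows that the value an agent obtains after time $\tau_i$ in the schedule is a lower bound on her value in \emph{every} outcome. The same quantity then bounds her envy.

\begin{proposition}\label{prop:expost}
The lottery of every schedule is ex-post $\WEF(1,1)$ and $\WPROP1$.
\end{proposition}
\begin{proof}
Fix an outcome $y$ with bundles $A_1,\dots,A_n$, and fix an agent $i$.

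\smallskip\noindent\emph{An upper envelope.} For a piece $c=(s,g)$, let $\varphi(c)$ be the largest value $v_i(g')$ over all pieces $(s',g')$ that equal $c$ or come after it. Then $\varphi$ is non-increasing along the list, and
\begin{equation}\label{eq:env}
v_i(g)\le\varphi(c)\le\mu_i^s+\alpha_i^sp_g^s .
\end{equation}
To see the second inequality, note that each such $g'$ is available in stage $s$ and has $p^s_{g'}\le p^s_g$. For $s'=s$ this holds by the order of the list. For $s'>s$ we have $p^s_{g'}=0$ by (S1). Now apply (S2) to $g'$. If $z_i(c)>0$, then both inequalities in \eqref{eq:env} are equalities.

Let $E$ be the prefix formed by the pieces of the timed stages that end by time $\tau_i$. Then $z_j(E)=w_j\tau_i\le w_j/w_i$ for every $j$. For $\lambda>0$, let $P_\lambda$ be the prefix $\{c:\varphi(c)\ge\lambda\}$, and define
\[
e_j(\lambda)=\frac{z_j(P_\lambda\setminus E)}{w_j},\qquad N_j(\lambda)=|\{g\in A_j:v_i(g)\ge\lambda\}|,\qquad \Lambda=\int_0^\infty e_i(\lambda)\,d\lambda .
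\]
Thus $w_i\Lambda$ is the value that $i$ obtains in the stages after time $\tau_i$. Applying \eqref{eq:env} and \eqref{eq:stage} to these stages yields
\begin{equation}\label{eq:late}
\int_0^\infty e_j(\lambda)\,d\lambda=\frac1{w_j}\sum_{c\notin E}\varphi(c)z_j(c)\le\Lambda\qquad\text{for every }j.
\end{equation}
By \eqref{eq:env}, we also have $N_j(\lambda)\le y_j(P_\lambda)$, with equality for $j=i$.

\smallskip\noindent\emph{The bundle of $i$.} We claim that
\begin{equation}\label{eq:own}
N_i(\lambda)\ge w_ie_i(\lambda)\qquad\text{for every }\lambda>0.
\end{equation}
This is clear if $e_i(\lambda)=0$. Otherwise $P_\lambda\supseteq E$, and some supply is left at time $\tau_i$. So $\tau_i=1/w_i$ and $z_i(E)=1$. Lemma~\ref{lem:round} gives $N_i(\lambda)\ge z_i(P_\lambda)-1=w_ie_i(\lambda)$, as claimed. Integrating \eqref{eq:own} shows that $\Lambda\le v_i(A_i)/w_i$.

\smallskip\noindent\emph{$\WEF(1,1)$.} For $j\ne i$, Lemma~\ref{lem:round} gives
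\[
\frac{N_j(\lambda)}{w_j}\le\frac{z_j(P_\lambda)+1}{w_j}\le\frac1{w_i}+\frac1{w_j}+e_j(\lambda).
\]
Moreover, $N_j(\lambda)=0$ for $\lambda>\theta_{ij}$. Integrating over $(0,\theta_{ij}]$ and using \eqref{eq:late}, we obtain
\[
\frac{v_i(A_j)}{w_j}\le\theta_{ij}\Big(\frac1{w_i}+\frac1{w_j}\Big)+\Lambda\le\theta_{ij}\Big(\frac1{w_i}+\frac1{w_j}\Big)+\frac{v_i(A_i)}{w_i}.
\]

\smallskip\noindent\emph{$\WPROP1$.} All pieces of a good with $v_i(g)\ge\lambda$ lie in $P_\lambda$, and their amounts sum to one. Therefore
\[
\sum_jN_j(\lambda)\le\sum_jz_j(P_\lambda)\le\frac1{w_i}+\sum_jw_je_j(\lambda).
\]
Subtracting \eqref{eq:own} gives $\sum_{j\ne i}N_j(\lambda)\le1/w_i+\sum_{j\ne i}w_je_j(\lambda)$. The left-hand side vanishes for $\lambda>\theta_i$. Integration gives $v_i(\goods\setminus A_i)\le\theta_i/w_i+(1-w_i)\Lambda$. Hence
\[
w_iv_i(\goods)\le w_iv_i(A_i)+\theta_i+(1-w_i)w_i\Lambda\le v_i(A_i)+\theta_i .\qedhere
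\]
\end{proof}

It remains to choose the schedule.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:exante} and~\ref{prop:expost}, it suffices to find schedules for which $1+k+\sum_s\Delta_s/t_s$ is at most the stated value. For $s\ge2$ we have $\Delta_s/t_s\le\ln(t_s/t_{s-1})$.

(a) Run \DSE\ until time $\tau_n$, and then run a closing stage. An eating step ends whenever a good is used up or some $\tau_i$ is reached, so there are at most $m+n$ steps. Neither event occurs before time $1$. Thus $t_1\ge1$, $k=0$, and
\[
1+\sum_s\frac{\Delta_s}{t_s}\le2+\ln\frac{t_q}{t_1}\le2+\ln\tau_n .
\]
The eating steps, the closing stage and the rounding all take strongly polynomial time.

(b) Cover $[0,\tau_1]$ by one timed stage from Lemma~\ref{lem:stages}. It contributes $2$ to $k+\sum_s\Delta_s/t_s$. An interval $[\tau_i,\tau_{i+1}]$ of positive length can be covered by one such stage, which contributes at most $2$. It can also be covered by eating steps, which contribute at most $\ln(\tau_{i+1}/\tau_i)\le\ln(w_i/w_{i+1})$. Choose the better option for each interval, and finish with a closing stage.
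\end{proof}

\subsection{Lower Bounds}

We first explain why Theorem~\ref{thm:main} asks for $\WEF$ rather than $\WSD$-$\EF$. The following bound applies in particular to the lottery in the main theorem of~\cite{HSV}.

\begin{proposition}\label{prop:sd}
For every $n\ge2$ and $1\le\rho<n$, there is an instance with $n$ equally entitled agents and an allocation that gives every agent more than $\rho$ times her utility in any $\WSD$-$\EF$ fractional allocation.
\end{proposition}
\begin{proof}
Take an integer $K\ge2$ and blocks of goods $B_1,\dots,B_n$ with $|B_\ell|=K^\ell$. List the goods block by block. Agent $i$ values the goods in $B_1\cup\dots\cup B_i$ at $1$ and all others at $0$. Add to every valuation a positive perturbation that strictly decreases along the list and has total value at most $1$.

All agents now have the same strict ranking. So $\WSD$-$\EF$ forces them to receive equal amounts of every prefix, and hence of every good. Agent $i$ gets utility $v_i(\goods)/n$. On the other hand, $v_i(\goods)\le1+K+\dots+K^i$, so $v_i(B_i)\ge K^i\ge(1-1/K)v_i(\goods)$. Give $B_i$ to agent $i$, and choose $K$ with $n(1-1/K)>\rho$.
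\end{proof}

Next we show that no constant factor is possible for general entitlements. The proof uses a chain of agents with decreasing entitlements. Ex-ante fairness makes each of them match the value of her predecessor's bundle, and ex-post fairness makes her take further goods on top of it.

\begin{theorem}\label{thm:lower}
For every integer $L\ge2$, there are two instances with $3L+1$ agents and $w_1/w_n\le1/w_n\le3L^{3L}$ that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item In the first, an ex-ante $\WEF$ and ex-post $\WEF(1,1)$ lottery can be $\rho$-$\WGF$ only if $\rho\ge L/96$.
\item In the second, such a lottery can be $\rho$-$\MWN$ only if $\rho=\Omega(L/\log L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r\ge1$ be a parameter. There are blocks $B_1,\dots,B_L$, where $B_\ell$ has $b_\ell=L^{3\ell}$ goods. Put $\delta_\ell=L/b_\ell$. We use unnormalized weights, which does not affect the envy conditions. The agents are as follows, where $\ell$ ranges over $1,\dots,L$.
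\begin{itemize}
\item Agent $o$ has weight $L/r$. She values each good of each block $B_j$ at $1/b_j$.
\item Agents $s_\ell$ and $k_\ell$ have weights $1$ and $\delta_\ell$, respectively. Both value each good of $B_\ell$ at $1/b_\ell$ and all other goods at $0$.
\item Agent $h_\ell$ has weight $\delta_\ell$. She values each good of $B_j$ at $1/b_j$ if $j<\ell$, at $1/(2b_\ell)$ if $j=\ell$, and at $0$ if $j>\ell$.
\end{itemize}
Since $2\sum_\ell\delta_\ell\le1$, the total weight $W$ satisfies $L\le W\le L+L/r+1\le3L$. After normalization, $1/w_n\le3L/\delta_L=3L^{3L}$ for the values of $r$ used below.

Fix an ex-ante $\WEF$ and ex-post $\WEF(1,1)$ lottery. Let $a_\ell\in(0,1]$ be the expected utility of $s_\ell$. We claim that
\begin{equation}\label{eq:chain}
\sum_{\ell=1}^La_\ell\le2r+6 .
\end{equation}

Fix $\ell$. Let $N_s,N_k,N_h$ be the numbers of goods from $B_\ell$ that $s_\ell,k_\ell,h_\ell$ receive. The $\WEF(1,1)$ condition of $k_\ell$ towards $s_\ell$ gives
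\[
N_k\ge\delta_\ell N_s-1-\delta_\ell\ge\delta_\ell N_s-2 .
\]
Let $F$ be the event that $k_\ell$ or $h_\ell$ receives a good from a block $B_j$ with $j<\ell$. Outside $F$, the $\WEF(1,1)$ condition of $h_\ell$ towards $k_\ell$ gives $N_h\ge N_k-2\ge\delta_\ell N_s-4$.

By the ex-ante condition of $s_j$, an agent of weight $\delta_\ell$ receives at most $\delta_\ell b_j$ goods of $B_j$ in expectation. Thus $\Pr[F]\le2\delta_\ell\sum_{j<\ell}b_j\le4/L^2$. Since $\delta_\ell N_s\le L$ always holds and $\E[\delta_\ell N_s]=La_\ell$, we get
\[
\E[N_h]\ge La_\ell-4-L\Pr[F]\ge La_\ell-6 .
\]

Now let $f_0=0$ and
\[
f_\ell=\frac1{\delta_\ell}\sum_{j\le\ell}\frac{\E\big[|A_{h_\ell}\cap B_j|\big]}{b_j}.
\]
The expected utility of $h_\ell$, divided by her weight, equals $f_\ell-\E[N_h]/(2L)$. This is at least $f_{\ell-1}$, trivially for $\ell=1$ and by her ex-ante condition towards $h_{\ell-1}$ otherwise. Hence $f_\ell\ge f_{\ell-1}+(a_\ell-6/L)/2$, and so $f_L\ge(\sum_\ell a_\ell-6)/2$. Agent $o$ has utility at most $L$, so her ex-ante condition towards $h_L$ gives $f_L\le r$. This proves \eqref{eq:chain}.

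(a) Take $r=1$. By \eqref{eq:chain}, at least $L/2$ agents $s_\ell$ have $a_\ell\le16/L$. Let $S$ be the set of these agents, and let $T=\agents$. Then $w_S/w_T\ge1/6$. Give $B_\ell$ to $s_\ell$ for each $s_\ell\in S$, and divide the other goods arbitrarily within $S$. Every utility in $S$ grows by a factor of at least $L/16$. This violates $\rho$-$\WGF$ if $\rho<L/96$.

(b) Take $r=\lceil\ln L\rceil$. Average the marginals of the lottery with the allocation that gives each $B_\ell$ to $s_\ell$. Every agent keeps at least half of her utility, and each $s_\ell$ gets at least $1/2$. By the AM--GM inequality and \eqref{eq:chain}, the weighted Nash welfare is multiplied by at least
\[
\frac12\prod_\ell a_\ell^{-1/W}\ \ge\ \frac12\Big(\frac L{2r+6}\Big)^{L/W}\ \ge\ \frac{L^{1-1/r-1/L}}{2(2r+6)}\ \ge\ \frac L{2e^2(2r+6)} .
\]
Here we used $1-1/r-1/L\le L/W\le1$.
\end{proof}

Given a large bound $R$ on $1/w_n$ or on $w_1/w_n$, we may take $L=\Theta(\log R/\log\log R)$. So for group fairness, the logarithmic bounds of Theorem~\ref{thm:main} are optimal up to a factor $O(\log\log R)$. Since $d\le n=3L+1$, the bound $2d+1$ is optimal up to a constant factor.

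\section{Extensions to Mixed Manna}

We now allow item values of arbitrary sign. An item may be desirable for one agent and a burden for another.

\begin{theorem}\label{thm:mixed}
For additive valuations of arbitrary sign and arbitrary entitlements, one can compute in strongly polynomial time a lottery that is ex-ante $\WEF$ and ex-post $\WEF(1,1)$ and $\WPROP1$. In every outcome, agents of equal entitlement are $\EF1$ towards each other. If all items are goods, the lottery is also ex-ante $\WSD$-$\EF$.
\end{theorem}

We start by bundling items. The next lemma is a weak form of the preprocessing in~\cite{ALMS,ABL} and~\cite[Lemma~3.2]{LLTZ}. We include its short proof.

\begin{lemma}\label{lem:pack}
In strongly polynomial time, the items can be partitioned into a set $C$ of \emph{chores} and a family of nonempty \emph{packages} such that:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
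\item every package has nonnegative value for some agent;
\item if $v_i(Q)>0$ for a package $Q$, then some $g\in Q$ has $v_i(g)\ge v_i(Q)$;
\item $v_i(g)<0$ for every agent $i$ and chore $g$, and $v_i(g)+v_i(Q)<0$ for every package $Q$.
\end{enumerate}
If all items are goods, then $C$ is empty and the packages are singletons.
\end{lemma}
\begin{proof}
Initially, let $C$ contain the items that are negative for everyone, and make every other item a package. If (P2) fails for $i$ and $Q$, take an item $g\in Q$ of largest value for $i$. Then $0<v_i(g)<v_i(Q)$, and we split $Q$ into $\{g\}$ and $Q\setminus\{g\}$. If $v_i(g)+v_i(Q)\ge0$ for a chore $g$ and a package $Q$, move $g$ from $C$ into $Q$. Both operations preserve (P1). A split increases the number of packages, and a move decreases $|C|$. Neither affects the other quantity, so at most $2m$ operations occur.
\end{proof}

\paragraph{The Lottery.} The objects are the packages, with sign $+1$, and the chores, with sign $-1$. Each object is a single piece. We run two separate eating processes, each starting at time $0$, in which agent $j$ eats at speed $w_j$.
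\begin{enumerate}
\item On the packages, each agent eats her best remaining package as long as its value is nonnegative, and then stops. By (P1), all packages are finished.
\item On the chores, each agent eats her best remaining chore. This process ends at time $|C|$.
\end{enumerate}
Let $z$ be the resulting assignment. List first the chores, by \emph{non-increasing} finishing time, and then the packages, by \emph{non-decreasing} finishing time. Apply Lemma~\ref{lem:round} and unpack the packages. All steps take strongly polynomial time.

Because of the signs, an agent's rounding errors on chores and on packages are bounded together rather than separately. This is why a single item suffices in the ex-post guarantees.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Fix an agent $i$. For an outcome $y$ and $\lambda>0$, let $N_j(\lambda)$ be the number of packages $Q$ of agent $j$ with $v_i(Q)\ge\lambda$, minus the number of her chores $g$ with $v_i(g)\le-\lambda$. Agent $i$ never receives a package of negative value, so
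\begin{equation}\label{eq:layers}
v_i(A_j)\le\int_0^\infty N_j(\lambda)\,d\lambda,\qquad\text{with equality for }j=i.
\end{equation}

\smallskip\noindent\emph{Each level corresponds to a prefix.} Let $t$ be the time at which the last package with $v_i(Q)\ge\lambda$ is finished. Let $t'$ be the time at which the last chore with $v_i(g)>-\lambda$ is finished. Either time is $0$ if there is no such object. Let $P_\lambda$ consist of the chores finished after $t'$ and the packages finished by $t$. If $t=0$, then $P_\lambda$ is a prefix of the chores. If $t>0$, then (P3) implies $t'=0$, so $P_\lambda$ contains all chores. In both cases $P_\lambda$ is a prefix of the list.

Put $h(\lambda)=t-(|C|-t')$. We claim that for every $j$,
\begin{equation}\label{eq:signed}
N_j(\lambda)\le y_j(P_\lambda)\quad\text{and}\quad z_j(P_\lambda)\le w_jh(\lambda),\qquad\text{with equalities for }j=i.
\end{equation}
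The first inequality holds because $P_\lambda$ contains every package of value at least $\lambda$ for $i$, and every chore in $P_\lambda$ has value at most $-\lambda$ for $i$. For the second, agent $j$ eats at most $w_jt$ of the packages finished by $t$. She also eats $w_j(|C|-t')$ units of chores after $t'$, all of them in $P_\lambda$.

Agent $i$ eats packages of value at least $\lambda$ throughout $[0,t)$, and no package of $P_\lambda$ afterwards. Before $t'$ she eats only chores of value greater than $-\lambda$, and these lie outside $P_\lambda$. So $z_i(P_\lambda)=w_ih(\lambda)$, and an object that she eats lies in $P_\lambda$ exactly when its absolute value is at least $\lambda$. She receives only objects that she eats. This proves the equalities in \eqref{eq:signed}.

\smallskip\noindent\emph{Ex-ante $\WEF$.} Taking expectations in \eqref{eq:signed} gives
\begin{equation}\label{eq:mean}
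\frac{\E[N_j(\lambda)]}{w_j}\le h(\lambda)=\frac{\E[N_i(\lambda)]}{w_i}.
\end{equation}
Integration and \eqref{eq:layers} yield $\WEF$. If all items are goods, then \eqref{eq:mean} is the $\WSD$-$\EF$ condition for $\lambda>0$. The condition for $\lambda=0$ holds because each agent $j$ eats $w_jm$ in total.

\smallskip\noindent\emph{Ex-post $\WEF(1,1)$ and $\EF1$.} By \eqref{eq:signed} and Lemma~\ref{lem:round},
\[
\frac{N_j(\lambda)}{w_j}-\frac{N_i(\lambda)}{w_i}\ \le\ \frac{\lceil w_jh(\lambda)\rceil}{w_j}-\frac{\lfloor w_ih(\lambda)\rfloor}{w_i}\ \le\ \frac1{w_i}+\frac1{w_j}.
\]
If $\lambda>\theta_{ij}$, then $i$ has no chore of value at most $-\lambda$, and by (P2) agent $j$ has no package of value at least $\lambda$ for $i$. In that case $N_j(\lambda)\le0\le N_i(\lambda)$. Integration and \eqref{eq:layers} now give $\WEF(1,1)$. If $w_i=w_j$, the middle expression above is at most $1/w_i$, and the same integration gives $v_i(A_j)-v_i(A_i)\le\theta_{ij}$.

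\smallskip\noindent\emph{Ex-post $\WPROP1$.} The sum $N(\lambda)=\sum_jN_j(\lambda)$ does not depend on the outcome. Hence $N(\lambda)\le h(\lambda)$ by \eqref{eq:mean}, and
\[
N_i(\lambda)\ge\lfloor w_ih(\lambda)\rfloor\ge w_iN(\lambda)-1 .
\]
If $\lambda>\theta_i$, then $N_j(\lambda)\le0\le N_i(\lambda)$ for all $j\ne i$, so $w_iN(\lambda)\le w_iN_i(\lambda)\le N_i(\lambda)$. By \eqref{eq:layers},
\[
v_i(A_i)\ \ge\ w_i\int_0^\infty N(\lambda)\,d\lambda-\theta_i\ \ge\ w_iv_i(\goods)-\theta_i .\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

For additive goods, ex-ante $\WEF$ and ex-post $\WEF(1,1)+\WPROP1$ cost at most a constant factor in efficiency when the entitlements are within a constant ratio. In general, the cost is at most logarithmic in that ratio, and it can be nearly that large. The three fairness guarantees can also be achieved in strongly polynomial time for additive valuations of arbitrary sign.

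Several questions remain open. Theorem~\ref{thm:main}(b) is an existence result. It uses pseudo-market equilibria, which are hard to compute in general~\cite{CCPY}, and we do not know whether a constant factor can be reached in polynomial time for equal entitlements. In that case our efficient lottery guarantees envy-freeness up to one transfer, and it would be interesting to obtain $\EF1$. A doubly logarithmic gap remains between our bounds for group fairness, and its square for Nash welfare. Finally, we do not know whether a stochastic-dominance guarantee can be added to Theorem~\ref{thm:mixed} when values of both signs occur.

\end{document}
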